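\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\vd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf A Short Proof of the Weak Poincar\'e Inequalities of Cheng and Zhang}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{12cm}\small
{\bf Abstract.} Without using Lyapunov functions, we prove the weak Poincar\'e inequalities of Cheng and Zhang for a probability measure $\e^{-V}\vd x$ on a complete connected manifold, when either a radial drift condition or $\delta|\nabla V|^2>\Delta V$, with $0<\delta<1$, holds outside a ball. The same argument gives their rates for convolutions on $\R^d$, where, as in the original proof, the density is differentiated under the integral sign. Two examples are included.

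\medskip
{\it Mathematics Subject Classification.} 60E15; 26D10; 58J65.

{\it Key words and phrases.} Weak Poincar\'e inequality, Hardy inequality, polar coordinates, convolution.
\end{minipage}
\end{center}

\section{Introduction}

A diffusion whose invariant measure has heavy tails typically approaches equilibrium more slowly than exponentially. R\"ockner and Wang \cite{RW} showed that its speed in $L^2$ is governed by a weak form of the Poincar\'e inequality. Let $M$ be a complete connected Riemannian manifold with volume measure $\mathrm dx$. A probability measure $\pi$ on $M$ satisfies the \emph{weak Poincar\'e inequality} with rate $\alpha$ if
\begin{equation}\label{wpi}
\Var_\pi(f)\le \alpha(r)\,\pi(|\nabla f|^2)+r\Osc(f)^2,\qquad r>0,\ f\in C_b^1(M),
\end{equation}
where $\Osc(f)=\sup f-\inf f$. Some rate exists whenever $\pi$ has a positive continuous density \cite{RW}, so the problem is to find a good explicit one.

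Cheng and Zhang \cite[Theorem 2.1]{CZ} found such rates for $\e^{-V}\vd x$ under either of two conditions outside a ball: (a) the drift points inwards, or (b) $\delta|\nabla V|^2>\Delta V$ for some $\delta\in(0,1)$. Continuing the work of F.-Y. Wang and J. Wang \cite{WW}, they then treated convolutions on $\R^d$ \cite[Theorem 3.1]{CZ}. Their proofs follow the Lyapunov method of \cite{BBCG,CGGR}, as does the latest account known to us, \cite[Theorem 2.8]{CCG}. One constructs a function $U\ge1$ on the whole space, regular enough for $L=\Delta-\nabla V$ to act on it. One then checks that $LU/U\le-\phi+b\one_B$ for some ball $B$, and uses the symmetry of $L$ to bound integrals against $-LU/U$. In case (a), $U$ is a function of the distance from a point and is in general not differentiable on the cut locus. This calls for a further approximation argument, which \cite{CZ} invokes but does not carry out.

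The purpose of this article is to prove both theorems, with the same rates, without these steps. Condition (a) says that the density in polar coordinates, multiplied by a suitable weight, decreases along every geodesic from the base point. The Cauchy--Schwarz inequality turns this monotonicity into the required estimate. Nothing is integrated by parts, and it does not matter where the geodesic stops, so the cut locus needs no treatment. Condition (b) is handled by expanding one square. The result is linear in the density, so it passes to convolutions by averaging, with no need to compute the potential of the convolution or to use Jensen's inequality. For convolutions we differentiate under the integral sign, as \cite{CZ} does tacitly; this is made explicit in \eqref{D1} and \eqref{D2}.

The individual tools are classical. The proof of Lemma \ref{ray} is the usual way to obtain weighted Hardy inequalities; see Muckenhoupt \cite{Mu}, and \cite{RV} for its use with polar coordinates. The weight that we insert is the derivative of the radial Lyapunov function of \cite{CZ}. The square \eqref{square} is a special case of the one underlying \cite{BBCG}. Joining an exterior inequality to a local one by a cut-off is familiar from spectral gap estimates, e.g. \cite{W99}. The splitting along a level set in Lemma \ref{glue} comes from \cite[Theorem 4.6]{CGGR}, and the tail bound \eqref{tail} from \cite{CZ}. All these steps are proved below. Beyond calculus, we quote only geodesic polar coordinates and the Poincar\'e inequality on a Euclidean ball.

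Section 2 deals with manifolds and Section 3 with convolutions. Section 4 contains the examples.

\section{Weak Poincar\'e inequality on manifolds via Hardy inequalities}

\subsection{Main results}

Fix $o\in M$ and let $\rho$ be the distance from $o$. It is smooth away from $o$ and the cut locus, hence almost everywhere. Given a probability measure $\pi$ and a measurable function $\phi:M\to(0,\infty)$, put
\[
F_\phi(s)=\pi(\phi\le 1/s),\qquad F_\phi^{-1}(r)=\inf\{s>0:F_\phi(s)\le r\}.
\]
Other non-increasing functions are inverted in the same way, with $\inf\emptyset=\infty$. For a positive continuous function $w$ on $[R_0,\infty)$ we always write
\[
W(t)=1+\int_{R_0}^t w(\tau)\vd\tau .
\]

\begin{theorem}[{\cite[Theorem 2.1]{CZ}}]\label{main}
Let $\mu=\e^{-V}\vd x$ be a probability measure on $M$ with $V\in C^1(M)$, and let $R_0\ge0$. In each of the following cases, $\pi=\mu$ satisfies \eqref{wpi} with $\alpha=cF_\phi^{-1}$ for some constant $c>0$.
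\begin{itemize}
\item[\rm(a)] There is a locally integrable $\varphi:[R_0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{drift}
\langle\nabla V,\nabla\rho\rangle-\Delta\rho\ge\varphi(\rho)\quad\text{a.e. on }\{\rho>R_0\},
\end{equation}
and $\phi=\theta(\rho\vee R_0)$, where $\sigma\in(0,1)$ is arbitrary and
\[
\theta=(1-\sigma)\frac{\varphi w}{W},\qquad w(t)=\exp\Big[\sigma\int_{R_0}^t\varphi(\tau)\vd\tau\Big].
\]
\item[\rm(b)] $V\in C^2(M)$, $\delta\in(0,1)$, and $\phi$ is a positive measurable function on $M$ that agrees on $\{\rho\ge R_0\}$ with
\begin{equation}\label{q}
q:=(1-\delta)(\delta|\nabla V|^2-\Delta V).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
In \cite{CZ}, $\varphi(t)$ is a continuous version of the infimum of the left side of \eqref{drift} over $\{\rho=t\}$, off the cut locus. The hypothesis there is $\theta>0$, which means $\varphi>0$. Thus (a) contains that statement, and it does not require a continuous version to exist.
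\end{remark}

\subsection{Proofs}

Let $\pi$ be a probability measure on $M$ with a positive continuous density, and write $\mathcal E(f)=\pi(|\nabla f|^2)$. We first recall two standard facts.

\smallskip
\emph{Polar coordinates} (see \cite[Chapter III]{Ch}). For a unit vector $\xi\in T_oM$, let $T(\xi)\in(0,\infty]$ be the distance to the cut point in direction $\xi$. The map $(t,\xi)\mapsto\exp_o(t\xi)$, $0<t<T(\xi)$, parametrizes $M$ up to a null set. In these coordinates $\mathrm dx=J(t,\xi)\vd t\vd\xi$, where $J$ is smooth and positive and $\partial_t\log J=\Delta\rho$.

\smallskip
\emph{Local Poincar\'e inequality.} For each closed ball $B$ there is a constant $C$ such that every $f\in C_b^1(M)$ satisfies
\begin{equation}\label{local}
\pi\big(\one_B(f-a)^2\big)\le C\,\mathcal E(f)\quad\text{for some }a\in[\inf f,\sup f].
\end{equation}
For a Euclidean ball this is classical, with $a$ the mean of $f$ \cite[\S5.8.1]{Ev}. In general, cover $B$ by finitely many small coordinate balls $U_i$ with connected union. On $U_i$ the metric and the measure are comparable to the Euclidean ones, so \eqref{local} holds there with some $a_i$ and $C_i$. Then $\pi(U_i\cap U_j)(a_i-a_j)^2\le2(C_i+C_j)\mathcal E(f)$, and by connectedness $a=a_1$ works on all of $B$.

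\smallskip
The first lemma reduces the theorem to the Hardy inequality
\begin{equation}\label{H}
\pi(\phi h^2)\le\mathcal E(h)\quad\text{for all Lipschitz $h$ with compact support in }\{\rho>R_0\}.\tag{H}
\end{equation}

\begin{lemma}\label{glue}
If \eqref{H} holds for a measurable $\phi:M\to(0,\infty)$, then $\pi$ satisfies \eqref{wpi} with $\alpha=cF_\phi^{-1}$ for some $c>0$.
\end{lemma}

\begin{proof}
Let $B=\{\rho\le R_0+2\}$ and $u=f-a$ with $a$ as in \eqref{local}, so that $|u|\le\Osc(f)$. Apply \eqref{H} to $h=u\min\{1,\rho-R_0-1,n-\rho\}^+$, for which
\[
|\nabla h|^2\le2|\nabla f|^2+2u^2(\one_B+\one_{\{\rho\ge n-1\}}).
\]
Letting $n\to\infty$ gives $\pi(\one_{B^c}\phi u^2)\le(2+2C)\mathcal E(f)$. For $s>0$ we have
\[
u^2\le\one_Bu^2+s\one_{B^c}\phi u^2+\one_{\{\phi\le1/s\}}\Osc(f)^2,
\]
and therefore
\[
\Var_\pi(f)\le\pi(u^2)\le\big(C+(2+2C)s\big)\mathcal E(f)+F_\phi(s)\Osc(f)^2 .
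\]
Since $\Var_\pi(f)\le\Osc(f)^2/4$, only $r\le1/4$ matters in \eqref{wpi}. As $F_\phi$ decreases from $1$ to $0$, for such $r$ we have $0<s_0:=F_\phi^{-1}(1/4)\le F_\phi^{-1}(r)<\infty$. Now let $s\downarrow F_\phi^{-1}(r)$ and take $c=2+2C+C/s_0$.
\end{proof}

The second lemma gives \eqref{H} along a single geodesic.

\begin{lemma}\label{ray}
Let $R_0<T\le\infty$ and let $m,\theta\ge0$ be measurable on $(R_0,T)$. Suppose that $wm$ is locally absolutely continuous there and $\theta Wm\le-(wm)'$ a.e. Then every Lipschitz function $h$ with $h(R_0)=0$ satisfies
\[
\int_{R_0}^T\theta h^2m\vd t\le\int_{R_0}^T(h')^2m\vd t .
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $h(t)^2\le W(t)\int_{R_0}^t(h')^2/w\vd\tau$. Hence, by Tonelli's theorem,
\[
\int_{R_0}^T\theta h^2m\vd t\le\int_{R_0}^T\frac{h'(\tau)^2}{w(\tau)}\Big(\int_\tau^T\theta Wm\vd t\Big)\vd\tau ,
\]
and the inner integral is at most $w(\tau)m(\tau)$.
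\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
By Lemma \ref{glue} it is enough to check \eqref{H}.

(a) For a unit vector $\xi$ with $T(\xi)>R_0$, let $m(t)=J(t,\xi)\e^{-V(\exp_ot\xi)}$. For almost every such $\xi$, condition \eqref{drift} says that $m'\le-\varphi m$ a.e. on $(R_0,T(\xi))$. Since $w'=\sigma\varphi w$,
\[
-(wm)'\ge(1-\sigma)\varphi wm=\theta Wm .
\]
Apply Lemma \ref{ray} with $T=T(\xi)$ to $t\mapsto h(\exp_ot\xi)$, and integrate over $\xi$. As $|\partial_th|\le|\nabla h|$ a.e., this gives \eqref{H}.

(b) Put $\varepsilon=1-\delta$. Since $\Delta\e^{-V}=(|\nabla V|^2-\Delta V)\e^{-V}$, expanding the square gives
\begin{equation}\label{square}
0\le|\nabla h-\varepsilon h\nabla V|^2\e^{-V}=(|\nabla h|^2-qh^2)\e^{-V}+\varepsilon\dv(h^2\nabla\e^{-V})
\end{equation}
wherever $h$ is differentiable. The field $h^2\nabla\e^{-V}$ is Lipschitz with compact support, so its divergence integrates to zero. This gives \eqref{H}.
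\end{proof}

\section{Application to convolutions on $\R^d$}

\subsection{Main results}

Let $\mu=\e^{-V}\vd x$ and $\nu$ be probability measures on $\R^d$. Set
\[
p_\nu(x)=\int\e^{-V(x-z)}\,\nu(\mathrm dz),\qquad \nu_x(\mathrm dz)=\frac{\e^{-V(x-z)}}{p_\nu(x)}\,\nu(\mathrm dz),
\]
so that $p_\nu>0$ is the density of $\mu*\nu$. For a non-increasing $\theta:[0,\infty)\to(0,\infty)$, put
\[
H_\theta(s)=(\mu+\nu)\big(|x|\ge\tfrac12\theta^{-1}(1/s)\big).
\]
The next theorem is understood with the convention that $p_\nu$ may be differentiated under the integral sign, once in (a) and twice in (b). Precisely, in both parts
\begin{equation}\label{D1}
\nabla p_\nu(x)=\int(\nabla\e^{-V})(x-z)\,\nu(\mathrm dz),\qquad|x|\ge R_0,
\end{equation}
and in (b) also $p_\nu$ is $C^2$ on $\{|x|>R_0\}$ with
\begin{equation}\label{D2}
\Delta p_\nu(x)=\int(\Delta\e^{-V})(x-z)\,\nu(\mathrm dz),\qquad|x|>R_0.
\end{equation}

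\begin{theorem}[{\cite[Theorem 3.1]{CZ}}]\label{conv}
Let $V,p_\nu\in C^1(\R^d)$. With the above convention, in each of the following cases $\mu*\nu$ satisfies \eqref{wpi} with $\alpha=cH_\theta^{-1}$ for some constant $c>0$.
\begin{itemize}
\item[\rm(a)] For some $R_0>0$,
\[
\psi(t):=\frac1t\inf_{|x|=t}\int\langle\nabla V(x-z),x\rangle\,\nu_x(\mathrm dz)>0,\qquad t\ge R_0,
\]
and, for an arbitrary $\sigma\in(0,1)$,
\[
\theta(t)=(1-\sigma)\inf_{[R_0,\,t\vee R_0]}\frac{\psi w}{W},\qquad w(t)=t^{1-d}\exp\Big[\sigma\int_{R_0}^t\psi(\tau)\vd\tau\Big].
\]
\item[\rm(b)] $V\in C^2(\R^d)$ and, for some $R_0\ge0$ and $\delta\in(0,1)$, with $q$ as in \eqref{q},
\[
\theta(t):=\inf_{R_0\le|x|\le t\vee R_0}\int q(x-z)\,\nu_x(\mathrm dz)\in(0,\infty),\qquad t\ge0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The convention is not displayed among the hypotheses of \cite[Theorem 3.1]{CZ}, but formulas (3.12)--(3.14) in its proof rest on it. In \cite[Theorem 3.1]{WW}, continuity assumptions are imposed for the same purpose. The convention holds automatically if $\nu$ has compact support, or if $\e^{-V}$ has bounded derivatives up to the order in question. See also Remark \ref{fubini}.
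\end{remark}

\subsection{Proofs}

\begin{proof}[\bf Proof of Theorem \ref{conv}]
Let $\pi=\mu*\nu$, $\rho(x)=|x|$ and $\phi=\theta(\rho)$. If $\phi(y+z)\le1/s$, then $|y+z|\ge\theta^{-1}(1/s)$, so $|y|$ or $|z|$ is at least $\frac12\theta^{-1}(1/s)$. Thus
\begin{equation}\label{tail}
F_\phi\le H_\theta,\qquad\text{and hence}\qquad F_\phi^{-1}\le H_\theta^{-1}.
\end{equation}
By Lemma \ref{glue} it remains to check \eqref{H}.

(a) By \eqref{D1}, $\psi(t)=\min_{|\xi|=1}\big(-\partial_t\log p_\nu(t\xi)\big)$. In particular $\psi$ is continuous, so $\theta>0$. For $m(t)=t^{d-1}p_\nu(t\xi)$ the powers of $t$ cancel in $wm$, and
\[
-(wm)'\ge(1-\sigma)\psi wm\ge\theta Wm .
\]
Apply Lemma \ref{ray} to $t\mapsto h(t\xi)$ and integrate over $\xi$.

(b) Write \eqref{square} for $V(\cdot-z)$, keeping $h$ fixed, and integrate against $\nu(\mathrm dz)$. By \eqref{D1}, \eqref{D2} and the definition of $\theta$,
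\[
0\le(|\nabla h|^2-\phi h^2)p_\nu+\varepsilon\dv(h^2\nabla p_\nu)\quad\text{a.e.}
\]
Integrating over $\R^d$ gives \eqref{H}.
\end{proof}

\begin{remark}\label{fubini}
If $q\e^{-V}$ is bounded below, then (b) needs only the continuity of $p_\nu$, and \eqref{D1}--\eqref{D2} can be dropped. Indeed, integrating \eqref{square} in $x$ first gives, for each $z$,
\[
\int h(x)^2(q\e^{-V})(x-z)\vd x\le\int|\nabla h(x)|^2\e^{-V(x-z)}\vd x .
\]
Integrating against $\nu(\mathrm dz)$ and using Fubini's theorem, we obtain \eqref{H}.
\end{remark}

\section{Examples}

In the first example the cut locus is unbounded, and the function $W(\rho)$ is not differentiable at its points with $\rho>R_0$. Below, $c_0$ is a normalizing constant.

\begin{example}
Let $M=\R\times(\R/2\mathbb Z)$ be the flat cylinder and $V(x,y)=c_0+(1+x^2)^{\beta/2}$, where $0<\beta<1$. Then $\e^{-V}$ is the density of a measure $\mu$ satisfying \eqref{wpi} with
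\[
\alpha(r)=C\big[1+\log(1+1/r)\big]^{2(1-\beta)/\beta}
\]
for some $C>0$.
\end{example}

\begin{proof}
Take $o=(0,0)$. For $|y|<1$ we have $\rho=(x^2+y^2)^{1/2}$ and $\Delta\rho=1/\rho$, while $\langle\nabla V,\nabla\rho\rangle\sim\beta\rho^{\beta-1}$ as $\rho\to\infty$. So \eqref{drift} holds with $\varphi(t)=\frac\beta2t^{\beta-1}$ and $R_0$ large. For $\sigma=1/2$, l'H\^opital's rule gives $W(t)\sim\frac4\beta t^{1-\beta}w(t)$, so that $\theta(t)\sim\frac{\beta^2}{16}t^{2\beta-2}$. Since $\mu(\rho\ge t)=O(\e^{-t^\beta/2})$, the claim follows from Theorem \ref{main}(a).
\end{proof}

The weight in Lemma \ref{ray} is arbitrary. The choice $w=1$ already gives \cite[Examples 4.3 and 4.4]{CZ} together.

\begin{example}
Let $\mu=\e^{-V}\vd x$ be a probability measure on $\R^d$, where $V$ is continuous, is $C^1$ outside a ball, and satisfies
\[
\lim_{|x|\to\infty}|\nabla V(x)|=0,\qquad\liminf_{|x|\to\infty}\langle x,\nabla V(x)\rangle>d-1 .
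\]
Then, for every compactly supported probability measure $\nu$, there is $C>0$ such that $\mu*\nu$ satisfies \eqref{wpi} with
\[
\alpha(r)=C\big(1+\inf\{t>0:\mu(|x|\ge t)\le r\}\big)^2 .
\]
In particular, with suitable constants $C$:
\begin{itemize}
\item[\rm(i)] if $V=c_0+(d+\beta)\log(1+|x|)$ with $\beta>0$, one can take $\alpha(r)=Cr^{-2/\beta}$;
\item[\rm(ii)] if $V=c_0+d\log(1+|x|)+\beta\log\log(\e+|x|)$ with $\beta>1$, one can take $\alpha(r)=C\exp(Cr^{-1/(\beta-1)})$.
\end{itemize}
\end{example}

\begin{proof}
Let $\nu$ be supported in $\{|z|\le R\}$. There are $\kappa>0$ and $R_0\ge1$ such that $\langle x,\nabla V(x-z)\rangle\ge d-1+\kappa$ whenever $|x|\ge R_0$ and $|z|\le R$. Hence $m(t)=t^{d-1}p_\nu(t\xi)$ satisfies $-m'\ge\kappa m/t$ for $t>R_0$. With $w=1$ we have $W(t)\le t$, so Lemma \ref{ray} gives \eqref{H} for $\mu*\nu$ with $\phi=\kappa(1+|x|)^{-2}$. Now use Lemma \ref{glue} and the bound $F_\phi(s)\le\mu(|x|\ge\sqrt{\kappa s}-1-R)$. Finally, as $t\to\infty$, the tail $\mu(|x|\ge t)$ is $O(t^{-\beta})$ in (i) and $O((\log t)^{1-\beta})$ in (ii).
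\end{proof}

\end{document}
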